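# Sharp Convergence Rates for Reduced-Order Optimal Control under Time-Dependent Convection

Claude

*Autonomous unpublished manuscript*

**Abstract** A boundary control problem for the heat equation is studied, with finitely many heaters, control constraints, regularized state constraints and a time-dependent convection field that is only known to be bounded. The question is how accurate a Galerkin model of dimension $\ell$ can be when its time-independent basis is chosen in the best possible way. Suppose that the control bounds lie in $H^{1/4}$ and that the heaters are used when the air is at rest. Then, in dimension $d\le3$, the worst-case $L^2$ error of the optimal control-state pair has the exact order $\ell^{-1/\min\{d,2\}}$. The lower bound holds for arbitrarily weak convection and covers proper orthogonal decomposition (POD) with optimal snapshots. For $d\ge2$ the POD projection error is $O(\ell^{-1})$, so the bound is not explained by slow eigenvalue decay. Its cause is a Stokes drift that every small Galerkin model misses. For pre-heating problems with a heater at partial load, the exponent is also sharp for the control alone. For planar incompressible flows without terminal cost, the exact order is $\ell^{-1}$.

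## 1 Introduction

This paper concerns the room-heating problem of Mechelli and Volkwein [12], in which a time-dependent air flow $v\in L^\infty$ transports heat supplied through the boundary. They reduce the problem by POD, certify the result with an a-posteriori estimate in the manner of [18], and observe that snapshots of the optimal solution give better bases than snapshots of an arbitrary control. Basis updates such as OS-POD [11] have the same aim. We determine how much any choice of basis can achieve under their hypothesis on $v$.

Let $E(v,X)$ be the $L^2$ error of the optimal control-state pair computed on a subspace $X$, and put $\alpha=1/\min\{d,2\}$. Assume that the control bounds lie in $H^{1/4}$ and that the heaters are used when $v=0$. For every $M>0$ we prove

$$
\sup_{\|v\|_\infty\le M}\ \inf_{\dim X\le\ell}E(v,X)\asymp\ell^{-\alpha},\qquad
\inf_{\dim X\le\ell}\ \sup_{\|v\|_\infty\le M}E(v,X)\asymp\ell^{-1/d}.\tag{1}
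$$

In the planar setting of the tests in [12], knowing the flow and the optimal solution therefore does not improve the worst-case order. In three dimensions, knowing the flow improves it from $\ell^{-1/3}$ to $\ell^{-1/2}$. A single flow realizes the first lower bound for all $\ell$, up to a power of $\log\ell$.

For time-invariant parabolic systems with finitely many inputs, Gramian eigenvalues decay at least like $e^{-c\sqrt\ell}$; see [6, 15]. The a-priori theory for POD in optimal control bounds errors by projection errors of the optimal state and adjoint [8], and algebraic bounds for POD eigenvalues follow from regularity; cf. [4]. Slow decay of Kolmogorov widths is known for transport and wave equations [3, 14] and for heat control with moving targets [10]. These lower bounds concern best approximation. In contrast, the trajectories here have $L^2$ projection error $O(\ell^{-1})$, while for $d\ge2$ every Galerkin model can be forced to err by $c\ell^{-1/2}$. Closest in spirit is [1], where rough diffusion coefficients spoil the convergence of finite elements. We know of no earlier separation of this kind that holds for all subspaces at once.

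Two classical ideas enter the lower bounds. Travelling waves induce a mean drift in a diffusing quantity [9], and such effects can be computed with oscillating test functions [13]. We show that small Galerkin models lose this drift, and that a reciprocity identity prevents them from imitating it. The upper bound in three dimensions uses a dyadic splitting familiar from hierarchical matrices [7] and singular vectors that are local in time; cf. [17].

Section 2 introduces the problem, and Section 3 proves the upper bounds. The travelling waves are analyzed in Section 4. Section 5 contains the lower bounds, including those for the control alone and for incompressible flows. Section 6 concludes.

## 2 The optimal control problem

### 2.1 The state equation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain. Its boundary is the disjoint union of $\Gamma_{\mathsf c}$, which has positive measure, and $\Gamma_{\mathsf{out}}$. We scale time so that the horizon is $1$ and put $Q=(0,1)\times\Omega$, $H=L^2(\Omega)$ and $V=H^1(\Omega)$. The temperature solves

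$$
\begin{aligned}
y_t-\lambda\Delta y+v\cdot\nabla y&=f&&\text{in }Q,\\
\lambda\partial_ny+\gamma_{\mathsf c}y&=\gamma_{\mathsf c}\textstyle\sum_{i=1}^mu_i(t)b_i&&\text{on }(0,1)\times\Gamma_{\mathsf c},\\
\lambda\partial_ny+\gamma_{\mathsf{out}}y&=\gamma_{\mathsf{out}}y_{\mathsf{out}}(t)&&\text{on }(0,1)\times\Gamma_{\mathsf{out}},
\end{aligned}\tag{2}
$$

with $y(0)=y_\circ$ and $u\in\mathcal U=L^2(0,1;\mathbb R^m)$.

**Assumption 1** *Let $\lambda,\gamma_{\mathsf c}>0$, $\gamma_{\mathsf{out}}\ge0$, $b_i\in L^\infty(\Gamma_{\mathsf c})$, $f\in L^2(Q)$, $y_{\mathsf{out}}\in L^2(0,1)$ and $y_\circ\in H$. For a fixed $M>0$, the field belongs to $\mathcal V_M=\{v\in L^\infty(Q;\mathbb R^d):\|v\|_\infty\le M\}$.*

We write $\|\cdot\|$ for the norm of $L^2(Q)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $H$ or the pairing of $V'$ and $V$. The norm of $V$ is the one induced by the coercive form

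$$
a(\varphi,\psi)=\lambda\int_\Omega\nabla\varphi\cdot\nabla\psi\,dx+\gamma_{\mathsf c}\int_{\Gamma_{\mathsf c}}\varphi\psi\,ds+\gamma_{\mathsf{out}}\int_{\Gamma_{\mathsf{out}}}\varphi\psi\,ds .
$$

Define $B:\mathbb R^m\to V'$ through $B_i^\star\varphi=\gamma_{\mathsf c}\int_{\Gamma_{\mathsf c}}b_i\varphi\,ds$. The trace inequality [5, Theorem 1.5.1.10] gives

$$
|B^\star\varphi|\le C\|\varphi\|_H^{1/2}\|\varphi\|_V^{1/2}.\tag{3}
$$

Throughout, $X$ is either $V$ or a finite-dimensional subspace of $V$, and we usually omit the index $X=V$. Constants $c,C>0$ may depend on $M$ and the fixed problem data. They never depend on $v$, $X$ or $\ell$.

The Galerkin equation for $y(t)\in X$ is

$$
\langle y_t,\varphi\rangle+a(y,\varphi)+\langle v\cdot\nabla y,\varphi\rangle=\langle F,\varphi\rangle\quad\forall\varphi\in X,\qquad y(0)=0.\tag{4}
$$

Let $Y=L^2(0,1;V)\cap C([0,1];H)$, and let $A_X$ be the self-adjoint operator of the form $a$ on $X$. We use the standard estimates (cf. [2])

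$$
\|y\|_Y\le C\big(\|F_1\|_{L^2(V')}+\|F_2\|_{L^1(H)}\big)\quad\text{if }F=F_1+F_2,\tag{5}
$$

$$
\|y_t\|+\|A_Xy\|\le C\|F\|\quad\text{if }v=0.\tag{6}
$$

Estimate (5) also holds on shorter time intervals, and for the adjoint equation with the norm of the terminal value added.

Let $S_v^Xu$ solve (4) with $F=Bu$. Then $S_0^X$ is convolution with $K_X(t)=e^{-tA_X}B$. By (3) and the spectral theorem, $\|B^\star A_X^se^{-tA_X}\|\le C_st^{-s-1/4}$ for $s\ge0$. Hence

$$
\|K_X(t)\|_{\mathbb R^m\to V}\le Ct^{-3/4},\qquad\|K_X'(t)\|_{\mathbb R^m\to V}\le Ct^{-7/4}.\tag{7}
$$

### 2.2 The optimization problem and its reduction

As in [12], the solution $\hat y_v$ of (2) with $u=0$ is kept exact, and the reduced state is $\hat y_v+S_v^Xu$. The state constraints are relaxed to $y_{\mathsf a}\le y+\varepsilon w\le y_{\mathsf b}$ at the price $\frac{\sigma_w}2\|w\|^2$. Minimizing over $w$ gives $w=(\Pi y-y)/\varepsilon$, where $\Pi$ is the pointwise projection onto $[y_{\mathsf a},y_{\mathsf b}]$. The problem becomes

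$$
\min_{u_{\mathsf a}\le u\le u_{\mathsf b}}\ \frac12\sum_{i=1}^m\sigma_i\|u_i\|_{L^2(0,1)}^2+G(\hat y_v+S_v^Xu),\tag{$\mathbf P_v^X$}
$$

$$
G(y)=\frac{\sigma_Q}2\|y-y_Q\|^2+\frac{\sigma_T}2\|y(1)-y_T\|_H^2+\frac{\sigma_w}{2\varepsilon^2}\|y-\Pi y\|^2 .
$$

**Assumption 2** *Let $\varepsilon,\sigma_w,\sigma_1,\dots,\sigma_m>0$, $\sigma_Q,\sigma_T\ge0$, $y_Q\in L^2(Q)$ and $y_T\in H$. The bounds $u_{\mathsf a}\le u_{\mathsf b}$ lie in $H^{1/4}(0,1;\mathbb R^m)$. The measurable, possibly infinite, bounds $y_{\mathsf a},y_{\mathsf b}$ enclose some element of $L^2(Q)$.*

This includes the economic case $\sigma_Q=\sigma_T=0$ with constant control bounds. The problem is strongly convex. Let $\bar u_v^X$ be its solution and $\bar y_v^X$ the associated state, and set

$$
E(v,X)=\|\bar u_v-\bar u_v^X\|_{\mathcal U}+\|\bar y_v-\bar y_v^X\| .
$$

Assumptions 1 and 2 are in force from now on.

**Lemma 2.1.** *Let $(\bar u,\bar y)$ and $(\bar u',\bar y')$ solve two problems $(\mathbf P_v^X)$, with state maps $\hat y+S$ and $\hat y'+S'$. Then*

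$$
\|\bar u-\bar u'\|_{\mathcal U}+\|\bar y-\bar y'\|_Y\le C\big(\|S-S'\|_{\mathcal U\to Y}+\|\hat y-\hat y'\|_Y\big).
$$

*If $\sigma_T=0$, the same holds with $L^2(Q)$ in place of $Y$.*

*Proof.* Comparison with $u_{\mathsf a}$ bounds all optimal controls uniformly. Put $e=\bar u'-\bar u$ and $\tilde y=\hat y'+S'\bar u$. Adding the two variational inequalities gives

$$
\min_i\sigma_i\,\|e\|_{\mathcal U}^2\le G'(\bar y)(S-S')e+\big(G'(\bar y)-G'(\tilde y)\big)S'e+\big(G'(\tilde y)-G'(\bar y')\big)(\bar y'-\tilde y).
$$

The last term is nonpositive by convexity. The claim follows because $G'$ is Lipschitz on $Y$, and on $L^2(Q)$ if $\sigma_T=0$. □

### 2.3 Optimality conditions and time regularity

The control $\bar u_{v,i}^X$ is the pointwise projection of $\sigma_i^{-1}B_i^\star p_v^X$ onto $[u_{\mathsf ai},u_{\mathsf bi}]$. With $\bar y=\bar y_v^X$, the $X$-valued adjoint $p=p_v^X$ solves

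$$
-\langle p_t,\varphi\rangle+a(\varphi,p)+\langle v\cdot\nabla\varphi,p\rangle=\Big\langle\sigma_Q(y_Q-\bar y)+\frac{\sigma_w}{\varepsilon^2}(\Pi\bar y-\bar y),\varphi\Big\rangle\tag{8}
$$

and $\langle p(1),\varphi\rangle=\sigma_T\langle y_T-\bar y(1),\varphi\rangle$ for all $\varphi\in X$. From (5) and Lemma 2.1 we obtain

$$
\|S_v-S_0\|_{\mathcal U\to Y}+\|S_v\bar u_v-S_0\bar u_0\|_Y+\|p_v-p_0\|_Y\le C\|v\|_\infty.\tag{9}
$$

For $\omega\in\mathbb R$ put $\langle\omega\rangle=1+|\omega|$ and $\|\varphi\|_\omega^2=\|\varphi\|_V^2+\langle\omega\rangle\|\varphi\|_H^2$. On the complexification of $V$, the form $a_\omega=a+\mathrm i\omega\langle\cdot,\cdot\rangle$ is uniformly bounded in this norm, and $|a_\omega(\varphi,\varphi)|\ge c\|\varphi\|_\omega^2$. By (3),

$$
|B^\star\varphi|\le C\langle\omega\rangle^{-1/4}\|\varphi\|_\omega.\tag{10}
$$

Let $\mathbb E_h$ denote averaging in time over the cells of the uniform grid of width $h$.

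**Lemma 2.2.** *We have $\|\bar u_v^X\|_{H^{1/4}}\le C$. Moreover, for $u\in H^{1/4}(0,1;\mathbb R^m)$,*

$$
\|(1-\mathbb E_h)S_v^Xu\|_{L^2(V)}\le Ch^{1/2}\|u\|_{H^{1/4}}.\tag{11}
$$

*Proof.* Give $X$ the norm of $V$. The adjoint is uniformly bounded in $L^2(X)\cap H^1(X')$. Extend it to $\mathbb R$ by reflection and a cutoff, and let $\mathcal F$ be the Fourier transform in time. Since $\|\varphi\|_H^2\le\|\varphi\|_V\|\varphi\|_{X'}$ on $X$, we get $\int\|\mathcal Fp\|_\omega^2\,d\omega\le C$. By (10), $B^\star p$ is bounded in $H^{1/4}$. The projection onto an interval is Lipschitz in its argument and in the endpoints, so the first claim follows from the Slobodeckij form of the norm.

Next, $y=S_v^Xu$ solves (4) with zero field and right-hand side $Bu+F$, where $F=-v\cdot\nabla y$ and $\|F\|\le C\|u\|_{\mathcal U}$. Extend $u$ and $F$ by zero, which is a bounded operation on $H^{1/4}$. The corresponding solution on $\mathbb R$ satisfies

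$$
\|\mathcal Fy\|_\omega\le C\langle\omega\rangle^{-1/4}|\mathcal Fu|+C\langle\omega\rangle^{-1/2}\|\mathcal FF\|_H .
$$

Thus $\|y\|_{H^{1/2}(V)}\le C\|u\|_{H^{1/4}}$. The fractional Poincaré inequality on each cell gives (11). □

## 3 Construction of reduced spaces

We treat $S_0$ and $R=S_v-S_0$ separately.

**Lemma 3.1.** *For each $n\ge1$ there is a space $X_n^0$ of dimension at most $2mn$ such that $\|S_0-S_0^X\|_{\mathcal U\to Y}\le C/n$ whenever $X\supset X_n^0$.*

*Proof.* It suffices to treat one input. The function $\mathsf r(\omega)=(\mathrm i\omega+A)^{-1}B$ satisfies $\|\mathsf r\|_\omega\le C\langle\omega\rangle^{-1/4}$ and $\|\mathsf r'\|_\omega\le C\langle\omega\rangle^{-5/4}$. For $\omega\ge0$ use the variable $s=\langle\omega\rangle^{-1/8}$. Then $\|\mathsf r\|_\omega\le Cs^2$ and $\|d\mathsf r/ds\|_\omega\le Cs$.

Let $X_n^0$ be spanned by the real and imaginary parts of $\mathsf r$ at $s=j/n$, $1\le j\le n$. Between consecutive nodes the norms $\|\cdot\|_\omega$ are uniformly equivalent, and $s^2\le s/n$ for $s\le1/n$. Céa's lemma and conjugation therefore give, for the Galerkin approximation $\mathsf r^X$,

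$$
\|\mathsf r-\mathsf r^X\|_\omega\le Cn^{-1}\langle\omega\rangle^{-1/8}\qquad(\omega\in\mathbb R).
$$

Plancherel's theorem yields the bound in $L^2(V)$. Fourier inversion yields the bound in $C(H)$, because $\langle\omega\rangle^{-5/8}\in L^2(\mathbb R)$. □

Put $L=\partial_t+A$ and $Z=\{z\in H^1(H)\cap L^2(D(A)):z(0)=0\}$. For $z\in Z$, let $z^X$ solve (4) with zero field and $F=Lz$. Note that $R:\mathcal U\to Z$ is uniformly bounded, since $LRu=-v\cdot\nabla S_vu$.

**Lemma 3.2.** *Let $z\in Z$, and let $\tilde z\in L^2(D(A))$ take values in $X$ and satisfy $\|A\tilde z\|\le\|Az\|$. Then $\|z-z^X\|_Y^2\le C\|Lz\|\,\|z-\tilde z\|$.*

*Proof.* With $e=z-z^X$ and $\eta=z-\tilde z$, Galerkin orthogonality gives

$$
\tfrac12\tfrac d{dt}\|e\|_H^2+\|e\|_V^2=\langle e_t,\eta\rangle+a(e,\eta).
$$

By (6), $\|e_t\|\le C\|Lz\|$ and $\|\eta\|_{L^2(V)}^2\le\|A\eta\|\,\|\eta\|\le C\|Lz\|\,\|\eta\|$. Integration in time proves the claim. □

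The next lemma approximates the responses to all controls at once, at a rate that does not depend on $d$.

**Lemma 3.3.** *For $v\in\mathcal V_M$ and $n\ge1$ there is a space $X_n^v$ of dimension at most $Cn$ such that $\|Ru-(Ru)^X\|_Y\le Cn^{-1/2}\|u\|_{\mathcal U}$ for all $u\in\mathcal U$ and $X\supset X_n^v$.*

*Proof.* *Step 1: localization.* For a dyadic interval $I\subset(0,1)$ with right endpoint $t_I$, let $\theta_I$ equal $1$ up to $t_I+|I|$, equal $0$ from $t_I+2|I|$ on, and be linear in between. If $\hat I$ is the parent of $I$, put $\vartheta_I=\theta_{\hat I}-\theta_I$. This function is supported in $[t_I+|I|,t_I+5|I|]$, and $|\vartheta_I'|\le C/|I|$. Define $T_I:L^2(I;\mathbb R^m)\to L^2(Q)$ by

$$
T_Iu=L(\vartheta_IRu)=\vartheta_I'Ru-\vartheta_Iv\cdot\nabla Ru-\vartheta_Iv\cdot\nabla S_0u .
$$

*Step 2: singular values.* Let $\mathsf h_J$ be the $L^2$-normalized Haar function of a dyadic $J\subset I$, times a coordinate vector. By (7) and the vanishing mean of $\mathsf h_J$,

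$$
\|S_0\mathsf h_J(t)\|_V\le C|J|^{-1/4}\ \text{ for all }t,\qquad\|S_0\mathsf h_J(t)\|_V\le C|J|^{3/2}(t-t_J)^{-7/4}\ \text{ for }t>t_J .
$$

Together with causality, this gives $\|S_0\mathsf h_J\|_{L^1(V)}\le C|J|^{3/4}$. Since $Ru$ solves (4) with $F=-v\cdot\nabla S_0u$, estimate (5) gives $\|R\mathsf h_J\|_Y\le C|J|^{3/4}$. Hence

$$
\|T_I\mathsf h_J\|\le C|I|^{-1/2}|J|^{3/4}.
$$

The same bound with $J=I$ holds for normalized constants on $I$, by applying (5) only up to time $t_I+5|I|$.

On the span of the Haar functions with $|J|\le2^{-r}|I|$, the squared Hilbert–Schmidt norm of $T_I$ is thus at most $C|I|^{1/2}2^{-r/2}$. This span has codimension $m2^r$. Consequently the singular values satisfy

$$
s_k(T_I)\le C|I|^{1/4}k^{-3/4}.\tag{12}
$$

*Step 3: decomposition.* Let $\|u\|_{\mathcal U}\le1$. Let $\pi_{Ir}$ project onto the right singular vectors of $T_I$ with indices $2^r\le k<2^{r+1}$, and put

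$$
z_{jr}=\sum_{|I|=2^{-j}}\vartheta_IR\pi_{Ir}(u\mathbf 1_I),\qquad j\ge1,\ r\ge0 .
$$

The supports of the summands have bounded overlap, so (12) gives $\|Lz_{jr}\|\le C2^{-j/4-3r/4}$.

The functions $R_ju=\sum_{|I|=2^{-j}}\theta_IR(u\mathbf 1_I)$ satisfy $R_0u=Ru$ and $R_{j-1}u-R_ju=\sum_rz_{jr}$. Each summand of $R_ju$ is supported in a time interval of length $3|I|$, so (5) gives $\|R_ju\|\le C2^{-j/2}$. Therefore $Ru=\sum_{j,r}z_{jr}$, with absolute convergence in $Z$.

*Step 4: snapshots.* Put $n_{jr}=\lfloor n2^{-5(j+r)/4}\rfloor$. If $n_{jr}\ge1$, let $\tilde z_{jr}=\mathbb E_hz_{jr}$ with $h=2^{-j}/n_{jr}$. Otherwise let $\tilde z_{jr}=0$.

For each $I$, each of the at most $2^r$ singular vectors contributes at most $4n_{jr}$ cell averages. Hence all $\tilde z_{jr}$ take values in a space $X_n^v$ that is independent of $u$ and has dimension at most $\sum_{j,r}4\cdot2^{j+r}n_{jr}\le Cn$.

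Poincaré's inequality in time, applied to each summand, gives in both cases

$$
\|z_{jr}-\tilde z_{jr}\|\le C2^{-j}(n_{jr}+1)^{-1}2^{-j/4-3r/4}.
$$

By Lemma 3.2, $\|z_{jr}-z_{jr}^X\|_Y\le Cn^{-1/2}2^{-(j+r)/8}$. Summing over $j$ and $r$ finishes the proof. □

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\ell\ge1$.*

1) *There is a space $X$ with $\dim X\le\ell$ such that $E(v,X)\le C\ell^{-1/d}$ for all $v\in\mathcal V_M$.*
2) *For each $v\in\mathcal V_M$ there is a space $X$ with $\dim X\le\ell$ and $E(v,X)\le C\ell^{-\alpha}$.*

*The spaces depend neither on the cost nor on the constraints.*

*Proof.* Let $y=S_vu$ and $\check y=S_0^Xu+(Ru)^X$. Then

$$
\check y-S_v^Xu\quad\text{solves (4) with}\quad F=v\cdot\nabla(\check y-y).\tag{13}
$$

By (5),

$$
\|y-S_v^Xu\|_Y\le C\big(\|(S_0-S_0^X)u\|_Y+\|Ru-(Ru)^X\|_Y\big).
$$

For 1), enlarge $X_n^0$ by the first $n$ eigenfunctions of $A$. By Weyl's estimate, the next eigenvalue satisfies $\mu_{n+1}\ge cn^{2/d}$. Lemma 3.2, with $\tilde z$ the spectral truncation, gives $\|Ru-(Ru)^X\|_Y\le Cn^{-1/d}\|u\|_{\mathcal U}$.

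For 2) only $d=3$ remains, and we use $X_n^0+X_n^v$. In both cases take $n$ proportional to $\ell$ and apply Lemmas 3.1 and 2.1. Small values of $\ell$ are covered by the uniform bound on $E$. □

## 4 Travelling waves

Fix $g_1\in C_c^\infty(0,1)$ with mean zero and unit $L^2$ norm. Put $\kappa=\|g_1'\|_{L^2}$ and $g_2=g_1'/\kappa$. Then $g_1,g_2$ are orthonormal, both have mean zero, and $\int g_1'g_2=-\int g_1g_2'=\kappa$.

For $N\in\mathbb N$ let $h=N^{-2}$ and $\mathbb K_N=\{N,\dots,2N-1\}^d$. We call the intervals $(nh,(n+1)h)$ *slots*. Let $J$ be an interval made of slots, and assign a vector $k\in\mathbb K_N$ to each of them. Given a profile $\rho\in C_c^\infty(\Omega)$ and an amplitude $0<\delta\le1$, define on each slot, with $s=t/h-n$,

$$
\chi=h\rho(x)\big(g_1(s)\cos(k\cdot x)+g_2(s)\sin(k\cdot x)\big),\qquad\beta=L^\star\chi,\qquad v=\delta\beta\,\mathbf e_1,
$$

where $L^\star=-\partial_t-\lambda\Delta$. We call this field a *wave train* on $J$. It is smooth and compactly supported, and

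$$
|\chi|\le CN^{-2},\quad|\nabla\chi|\le CN^{-1},\quad|\beta|\le C,\quad\mathbb E_h\chi=\mathbb E_h\beta=0 .
$$

Constants may now depend on $\rho$ and $g_1$. They do not depend on $N$, $J$ or the wave vectors.

With $\mathsf c=\rho\cos(k\cdot x)$ and $\mathsf s=\rho\sin(k\cdot x)$ we compute

$$
\mathbb E_h(\beta\,\partial_1\chi)=-\kappa h(\mathsf c\,\partial_1\mathsf s-\mathsf s\,\partial_1\mathsf c)-\lambda h^2(\Delta\mathsf c\,\partial_1\mathsf c+\Delta\mathsf s\,\partial_1\mathsf s).
$$

The first bracket equals $k_1\rho^2$. The second equals $-|k|^2\rho\,\partial_1\rho+O(N^2)$, which is $O(N^2)$. Hence

$$
\mathbb E_h(\beta\,\partial_1\chi)=-\kappa N^{-2}k_1\rho^2+O(N^{-2}).\tag{14}
$$

### 4.1 The drift in the full model

**Lemma 4.1.** *Let $v\in\mathcal V_M$ coincide on $J$ with a wave train, and let $y=S_vu$ with $\|u\|_{H^{1/4}}\le\Lambda$. Let $q$ be smooth near $\bar J\times\operatorname{supp}\rho$, with $C^2$ norm at most $\Lambda$ on that set. Then*

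$$
\Big|\int_J\langle v\cdot\nabla y,q\rangle\,dt+\frac{\kappa\delta^2}N\int_J\frac{k_1}N\langle\rho^2\partial_1y,q\rangle\,dt\Big|\le C_\Lambda N^{-2}.
$$

*Proof.* Test the state equation with $\partial_1(\chi q)\in C_c^\infty(Q)$ and integrate by parts. This gives

$$
\iint\partial_1y\,L^\star(\chi q)=\delta\iint\beta\,\partial_1y\,\partial_1(\chi q),
$$

with integrals over $J\times\Omega$. Since $L^\star(\chi q)=\beta q+\chi L^\star q-2\lambda\nabla\chi\cdot\nabla q$, we obtain

$$
\iint\beta q\,\partial_1y=\delta\iint(\beta\,\partial_1\chi)\,q\,\partial_1y+2\lambda\iint\nabla\chi\cdot\nabla q\,\partial_1y+O(N^{-2}).
$$

The factors $\beta\,\partial_1\chi$ and $\nabla\chi$ are $O(N^{-1})$. By (11), the factors $q\,\partial_1y$ and $\nabla q\,\partial_1y$ differ from their slot averages by $O(N^{-1})$ in $L^2(J\times\operatorname{supp}\rho)$. As $\mathbb E_h$ is self-adjoint, we may replace the first two factors by their slot averages at a cost of $O(N^{-2})$. Now use (14) and $\mathbb E_h\nabla\chi=0$, and multiply by $\delta$. □

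### 4.2 Loss of the drift in reduced models

For $k\in\mathbb Z^d$ put

$$
\nu_k(X)=\sup\Big\{\Big|\int_\Omega e^{\mathrm ik\cdot x}q\,\partial_1\varphi\,dx\Big|:\ \varphi\in X,\ q\in V,\ \|\varphi\|_V\le1,\ \|q\|_V\le1\Big\}.
$$

For a finite list of wave vectors, let $\bar\nu(X)$ be the root mean square of these numbers.

**Lemma 4.2.** *Let $\dim X\le\ell$.*

1) *If a list of length $P$ runs cyclically through $K$ distinct vectors, then $\bar\nu(X)\le C(\ell/\min\{P,K\})^{1/5}$.*
2) *Let $v\in\mathcal V_M$ coincide on $J$ with a wave train, and form $\bar\nu(X)$ from its wave vectors. If $\|u\|_{H^{1/4}}\le\Lambda$ and $\|q\|_{W^{1,\infty}(J;V)}\le\Lambda$, then*

$$
\Big|\int_J\langle v\cdot\nabla S_v^Xu,q\rangle\,dt\Big|\le C_\Lambda\big(N^{-1}|J|^{1/2}\bar\nu(X)+N^{-2}\big).
$$

*Proof.* 1) If $P\le K$, the listed vectors are distinct. If $P>K$, each occurs at most $2P/K$ times. So it suffices to treat a list of $K$ distinct vectors. Since $\nu_k\le C$, we may assume $\ell\le K$.

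Partition $\mathbb R^d$ into cubes of side $\eta\le1$, with $L^2$-normalized indicators $q_j$. By Sobolev extension and Poincaré's inequality, every $q$ in the unit ball of $V$ lies within $C\eta$ in $H$ of a sum $\sum c_jq_j$ with $\sum c_j^2\le C$. For a $V$-orthonormal basis $(\varphi_i)$ of $X$, it follows that

$$
\nu_k(X)^2\le C\eta^2+C\sum_{i,j}\Big|\int_\Omega e^{\mathrm ik\cdot x}q_j\,\partial_1\varphi_i\,dx\Big|^2 .
$$

Finitely many period cells cover $\Omega$, so Bessel's inequality bounds the sum of the last term over $k$ by $C\sum_{i,j}\|q_j\partial_1\varphi_i\|_H^2\le C\eta^{-d}\ell$. Thus $\bar\nu^2\le C(\eta^2+\eta^{-3}\ell/K)$. Take $\eta=(\ell/K)^{1/5}$.

2) Replacing $q$ by $\mathbb E_hq$ costs $O(N^{-2})$. Since $\mathbb E_hv=0$ on $J$, we may then replace $S_v^Xu$ by $(1-\mathbb E_h)S_v^Xu$, which still takes values in $X$. On each slot, $\beta$ is the real part of $e^{\mathrm ik\cdot x}$ times a function bounded in $C^1(\bar\Omega)$. Hence

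$$
|\langle v\cdot\nabla\varphi,\psi\rangle|\le C\nu_k(X)\|\varphi\|_V\|\psi\|_V\qquad(\varphi\in X,\ \psi\in V).
$$

The Cauchy–Schwarz inequality and (11) give the claim. □

## 5 Lower bounds

Lemmas 4.1 and 4.2 do not yet give a lower bound, because a space tailored to $v$ might distort the diffusion so as to imitate the missing drift. We rule this out by reciprocity for the state and by analyticity for the control.

### 5.1 The optimal state

**Assumption 3** *The optimal control for $v=0$ satisfies $B\bar u_0\not\equiv0$.*

Some hypothesis of this kind is needed: if heating is never useful, $X=\{0\}$ can be exact. We write $y_0=S_0\bar u_0$, $n_0=4m+1$ and $y[\psi]=\int_0^1\psi(t)y(t)\,dt$.

**Lemma 5.1.** *Let Assumption 3 hold. After relabelling the coordinates, there are $t_0\in(0,1)$, profiles $\rho_i\in C_c^\infty(\Omega)$ and functions $\psi_j\in C_c^\infty((0,1)\setminus\{t_0\})$ such that the matrix*

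$$
D^0_{ij}=\langle\rho_i^2\,\partial_1y_0(t_0),y_0[\psi_j]\rangle,\qquad1\le i,j\le n_0,
$$

*is invertible.*

*Proof.* The function $y_0\ne0$ solves the homogeneous heat equation in $Q$. It is therefore smooth in $Q$ and real analytic in $x$. The space $\{y_0[\psi]:\psi\in C_c^\infty(0,1)\}$ is invariant under $\Delta$, because $\lambda\Delta y_0[\psi]=-y_0[\psi']$. If it were finite-dimensional, $y_0$ would solve a homogeneous linear ordinary differential equation in it with $y_0(0)=0$, and would vanish. So it is infinite-dimensional.

In particular, some $y_0(t_0)$ is nonconstant, say $\partial_1y_0(t_0)\not\equiv0$. By density we can choose $\psi_j$ supported away from $t_0$ with $y_0[\psi_1],\dots,y_0[\psi_{n_0}]$ linearly independent. By analyticity, $\partial_1y_0(t_0)\ne0$ almost everywhere, so the continuous functions $\partial_1y_0(t_0)\,y_0[\psi_j]$ are independent too. Choose points $x_i\in\Omega$ at which their evaluation matrix is invertible, and let $\rho_i^2$ approximate the point mass at $x_i$. □

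For $y=S_v\bar u_v$ consider

$$
D_{ij}(t)=\langle\rho_i^2\partial_1y(t),y[\psi_j]\rangle=-\big\langle y(t),\partial_1(\rho_i^2y[\psi_j])\big\rangle .
$$

By (9), $D(t)$ is close to $D^0$ if $|t-t_0|$ and $\|v\|_\infty$ are small. We can therefore fix $c_0>0$, $M_0\in(0,M]$ and an interval $J_0\Subset(0,1)$ around $t_0$, disjoint from all $\operatorname{supp}\psi_j$, with the following property:

> (D) If $\|v\|_\infty\le M_0$, every matrix whose $(i,j)$ entry is a weighted average of $D_{ij}$ over $J_0$ has smallest singular value at least $c_0$.

Fix $\delta$ so small that all wave trains with the profiles $\rho_i$ are bounded by $M_0$.

Let $J\subset J_0$ be an interval of length $\tau$, and let $N^2\tau\ge12n_0$. Split $J$ into $3n_0$ equal parts, and let $J_i$ be the union of the slots contained in part $3i-1$. Then $|J_i|\ge\tau/(6n_0)$. A *packet* on $J$ is a field that is a wave train with profile $\rho_i$ on each $J_i$ and vanishes on the rest of $J$. For a packet, $\bar\nu(X)$ denotes the largest of the values for its trains.

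**Lemma 5.2.** *Let Assumption 3 hold. Suppose that $\|v\|_\infty\le M_0$, that $v$ vanishes for $t\notin J_0$, and that $v$ is a packet on $J$. Then every finite-dimensional $X$ satisfies*

$$
\|\bar y_v-\bar y_v^X\|\ge\frac{\tau^{1/2}}N\Big(c\tau-C\tau^{1/2}\bar\nu(X)-\frac CN\Big).\tag{15}
$$

*Proof.* Let $\phi_i$ be the piecewise linear cutoff that equals $1$ on part $3i-1$ and vanishes outside parts $3i-2$ to $3i$. For any $z=S_v^Xu$, including the case $X=V$, define the matrices

$$
\mathcal R_{ij}(z)=\langle z[\phi_i'],z[\psi_j]\rangle-\langle z[\phi_i],z[\psi_j']\rangle,\qquad
\mathcal C_{ij}(z)=\int_{J_i}\langle v\cdot\nabla z,z[\psi_j]\rangle\,dt .
$$

Test (4) with $\psi_j(t)z[\phi_i]$ and with $\phi_i(t)z[\psi_j]$, integrate in time and subtract. The terms involving $a$ cancel by symmetry, and $v$ vanishes on $\operatorname{supp}\psi_j$. We obtain the reciprocity identity

$$
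\mathcal R_{ij}(z)-\mathcal C_{ij}(z)=u[\psi_j]\cdot B^\star z[\phi_i]-u[\phi_i]\cdot B^\star z[\psi_j].
$$

Hence $\mathcal R(z)-\mathcal C(z)$ has rank at most $2m$, whatever $X$ and $u$ are.

Apply this to $y=S_v\bar u_v$ and $z=S_v^X\bar u_v^X$. Since $n_0>4m$, some unit vector $\xi$ lies in the kernels of both matrices. As $\|\phi_i'\|_{L^2}\le C\tau^{-1/2}$,

$$
|(\mathcal C(y)-\mathcal C(z))\xi|=|(\mathcal R(y)-\mathcal R(z))\xi|\le C\tau^{-1/2}\|y-z\|.\tag{16}
$$

Both controls are bounded in $H^{1/4}$ by Lemma 2.2. Moreover, $(-\lambda\Delta)^ny[\psi_j]=y[\psi_j^{(n)}]$ for every $n$. By interior elliptic regularity, $y[\psi_j]$ is smooth with uniform $C^2$ bounds on the supports of the profiles. Lemma 4.1, property (D) and $k_1/N\ge1$ give

$$
|\mathcal C(y)\xi|\ge c\tau N^{-1}-CN^{-2}.
$$

Since $\|z[\psi_j]\|_V\le C$, Lemma 4.2 gives

$$
|\mathcal C(z)\xi|\le CN^{-1}\tau^{1/2}\bar\nu(X)+CN^{-2}.
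$$

Insert these estimates into (16) and note that $y-z=\bar y_v-\bar y_v^X$. □

**Theorem 5.1.** *Let Assumptions 1–3 hold.*

1) *For each $\ell\ge1$ there is $v\in\mathcal V_M\cap C_c^\infty(Q;\mathbb R^d)$ such that $\|\bar y_v-\bar y_v^X\|\ge c\ell^{-\alpha}$ for every $X$ with $\dim X\le\ell$.*
2) *There is one $v\in\mathcal V_M$ such that $\|\bar y_v-\bar y_v^X\|\ge c\ell^{-\alpha}(\log\ell)^{-6}$ for every $\ell\ge2$ and every $X$ with $\dim X\le\ell$.*
3) *For each $\ell\ge1$ and each $X$ with $\dim X\le\ell$ there is $v\in\mathcal V_M$ with $\|\bar y_v-\bar y_v^X\|\ge c\ell^{-1/d}$.*

*Together with Theorem 3.1, parts 1) and 3) prove (1).*

*Proof.* Consider a packet whose trains run cyclically through $\mathbb K_N$. Each train has at least $c\tau N^2$ slots, so Lemma 4.2 gives

$$
\bar\nu(X)\le C\big(\ell\,\tau^{-1}N^{-1/\alpha}\big)^{1/5}.
$$

Choose $N=\lceil C_1(\ell\tau^{-7/2})^\alpha\rceil$ with $C_1\ge1$. Then $\bar\nu(X)\le CC_1^{-1/5}\tau^{1/2}$, $N^{-1}\le\tau/C_1$ and $N^2\tau\ge C_1^2$. For a sufficiently large $C_1$, (15) yields

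$$
\|\bar y_v-\bar y_v^X\|\ge c\tau^{3/2}N^{-1}\ge c\tau^5\ell^{-\alpha}\qquad\text{whenever }\dim X\le\ell.\tag{17}
$$

Taking $J=J_0$ proves 1).

For 2), choose disjoint subintervals of $J_0$ of lengths $cj^{-6/5}$, $j\ge1$. On the $j$-th, place the packet just constructed for dimension $2^j$, and put $v=0$ elsewhere. Apply (17) with $j=\lceil\log_2\ell\rceil$.

For 3), Lemma 4.2 provides one $k\in\mathbb K_N$ with $\nu_k(X)\le C(\ell/N^d)^{1/5}$. Use it in every slot of a packet on $J_0$, and take $N=\lceil C_1\ell^{1/d}\rceil$ in (15). □

*Remark 5.1.* Let $\lambda_1\ge\lambda_2\ge\dots$ be the POD eigenvalues in $H$ of $S_v\bar u_v$, the trajectory that the reduced model approximates. Lemma 3.1 and the bound $\|(1-\mathbb E_h)R\bar u_v\|\le Ch$ show that $\sum_{i>\ell}\lambda_i\le C\ell^{-2}$. For $d\ge2$ and the field of part 1), every space of dimension at most $\ell$ therefore satisfies

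$$
\|\bar y_v-\bar y_v^X\|\ge c\ell^{-1/2}\ge c\,\ell^{1/2}\Big(\sum_{i>\ell}\lambda_i\Big)^{1/2}.
$$

The projection error thus underestimates the error of the best Galerkin model by a factor of order at least $\ell^{1/2}$. ◊

### 5.2 The optimal control

We next consider a room that is heated in advance of a period of occupancy.

**Assumption 4** *Let $\sigma_Q=0$, and let $y_{\mathsf a}=-\infty$, $y_{\mathsf b}=+\infty$ for $t<t_*$, where $0<t_*\le1$. For some $i$ the bounds $u_{\mathsf ai},u_{\mathsf bi}$ are constant, and at some $t_0\in(0,t_*)$ we have $u_{\mathsf ai}<\bar u_{0,i}(t_0)<u_{\mathsf bi}$ and $\bar u_{0,i}(t_0)\ne0$.*

Here (8) is homogeneous on $(0,t_*)$, so $\bar u_{0,i}$ is continuous there. For $u_{\mathsf ai}=0$, the last condition says that heater $i$ runs at partial load at time $t_0$.

**Theorem 5.2.** *Let Assumptions 1, 2 and 4 hold, and let $\alpha'>\alpha$. There is $c>0$, depending on $\alpha'$, such that for each $\ell\ge1$ some $v\in\mathcal V_M\cap C_c^\infty(Q;\mathbb R^d)$ satisfies*

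$$
\|\bar u_v-\bar u_v^X\|_{\mathcal U}\ge c\,\ell^{-\alpha'}\qquad\text{for every }X\text{ with }\dim X\le\ell .
$$

*Proof.* Write $e=\|\bar u_v-\bar u_v^X\|_{\mathcal U}$. We may assume $e\le1$. All fields below vanish for $t\ge t_0$. Choose $\varrho>0$ such that $I=[t_0-\varrho,t_0+\varrho]\subset(0,t_*)$ and $\bar u_{0,i}$ stays strictly between its bounds on $I$.

*Step 1: from controls to adjoints.* Put $q^X(t)=e^{-(t_*-t)A_X}p_v^X(t_*)$. This $V$-valued function is holomorphic on the disc $|t-t_0|<\varrho$ and bounded there, uniformly in $v$ and $X$. For real $t<t_*$, Duhamel's formula gives

$$
B_i^\star(q^X-p_v^X)(t)=\int_t^{t_*}\big\langle v(s)\cdot\nabla K_X(s-t)\mathbf e_i,\,p_v^X(s)\big\rangle\,ds .
$$

This vanishes for $t\ge t_0$ and is bounded by $C\|v\|_\infty$, by (7). Thus $B_i^\star p_v^X$ is uniformly bounded on $I$. If $\|v\|_\infty$ is small, (9) also shows that $\sigma_i^{-1}B_i^\star p_v$ stays a fixed distance inside the control bounds on $I$. The projection formula then implies

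$$
\|B_i^\star(p_v-p_v^X)\|_{L^2(I)}\le Ce.\tag{18}
$$

*Step 2: analytic continuation.* The function $\Phi(t)=\int_{t_0}^tB_i^\star(q^V-q^X)\,ds$ is holomorphic and uniformly bounded on the disc. By (18), $|\Phi|\le Ce$ on the slit $[t_0,t_0+\varrho)$. The two-constants theorem [16, Section 4.3] gives $|\Phi(t)|\le Ce^{\mathsf w(t)}$, where $\mathsf w$ is the harmonic measure of the slit in the slit disc. This domain is simply connected, so its boundary points are regular and $\mathsf w(t)\to1$ as $t\to t_0$. Hence there is $\tau\in(0,\varrho)$, depending only on $\varrho$ and $\alpha/\alpha'$, such that

$$
|\Phi|\le Ce^{\alpha/\alpha'}\quad\text{on }(t_0-\tau,t_0).\tag{19}
$$

Fix a nonzero $\phi\in C_c^\infty(t_0-\tau,t_0)$ and put $z^X=S_v^X(\phi\mathbf e_i)$. Test its equation on $(0,t_*)$ with $q^X$ and with $p_v^X$, which agree at $t_*$. Subtraction gives

$$
\mathcal C^X:=\int_0^{t_0}\langle v\cdot\nabla z^X,q^X\rangle\,dt=\int_0^{t_0}\phi\,B_i^\star(q^X-p_v^X)\,dt .
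$$

By (18), (19) and an integration by parts,

$$
|\mathcal C^V-\mathcal C^X|\le Ce^{\alpha/\alpha'}.\tag{20}
$$

*Step 3: choice of the flow.* Assumption 4 gives $B_i^\star p_0(t_0)\ne0$. In particular $B\mathbf e_i\ne0$, so $z_0=S_0(\phi\mathbf e_i)$ does not vanish identically on $(t_0-\tau,t_0)$. It starts from zero and solves the heat equation, so its gradient cannot vanish throughout this interval either. After relabelling, $\partial_1z_0(t_1)\not\equiv0$ for some $t_1$ in the interval.

Also $p_0(t_1)=e^{-(t_0-t_1)A}p_0(t_0)\ne0$. By spatial analyticity there is a profile $\rho$ with $\langle\rho^2\partial_1z_0(t_1),p_0(t_1)\rangle\ne0$. By (9), the quantity

$$
\langle\rho^2\partial_1z^V(t),q^V(t)\rangle=-\langle z^V(t),\partial_1(\rho^2q^V(t))\rangle
$$

has a fixed sign and is bounded away from zero on a fixed subinterval of $(t_0-\tau,t_0)$ around $t_1$, provided $\|v\|_\infty$ is small.

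On the slots in this subinterval, place a wave train with profile $\rho$ and small fixed amplitude that runs cyclically through $\mathbb K_N$. Put $v=0$ elsewhere. Since $q^V$ solves the backward heat equation, it has uniform interior $C^2$ bounds. Lemmas 4.1 and 4.2 give

$$
|\mathcal C^V-\mathcal C^X|\ge N^{-1}\big(c-C(\ell N^{-1/\alpha})^{1/5}-CN^{-1}\big).
$$

For $N=\lceil C_1\ell^\alpha\rceil$ with $C_1$ large, the right-hand side is at least $c\ell^{-\alpha}$. The claim follows from (20). □

### 5.3 Incompressible flows in the plane

The waves of Section 4 are compressible, as are the test fields in [12]. Let $\mathcal V_M^{\mathsf{sol}}$ consist of the $v\in\mathcal V_M$ with $\int_\Omega v(t)\cdot\nabla\varphi\,dx=0$ for all $\varphi\in W^{1,1}(\Omega)$ and almost all $t$. On this class the exponent doubles.

**Theorem 5.3.** *Let Assumptions 1–3 hold with $d=2$ and $\sigma_T=0$. Then*

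$$
\sup_{v\in\mathcal V_M^{\mathsf{sol}}}\ \inf_{\dim X\le\ell}E(v,X)\asymp\ell^{-1}.
$$

*Proof.* For the upper bound, take the space of Theorem 3.1, part 1). Testing the error equation with an eigenfunction in $X$ shows that $Ru-(Ru)^X$ is orthogonal to it. Hence

$$
\|Ru-(Ru)^X\|\le\mu_{n+1}^{-1/2}\|Ru-(Ru)^X\|_{L^2(V)}\le Cn^{-1}\|u\|_{\mathcal U}.
$$

Incompressibility gives $\|v\cdot\nabla\varphi\|_{V'}\le C\|\varphi\|_H$. By (13), (5) and Lemma 3.1, we get $\|S_v-S_v^X\|_{\mathcal U\to L^2(Q)}\le C/n$. Now apply Lemma 2.1.

For the lower bound, Lemma 5.1 allows us to choose $t_0$ and $\rho$ such that $P(t)=\int_\Omega\rho^2\nabla y_0(t)\,dx$ is nonzero at $t_0$. For large $N$, at least half of the $k\in\mathbb K_N$ satisfy $|k^\perp\cdot P(t_0)|\ge N|P(t_0)|/8$. Run cyclically through these vectors on the slots in a small fixed interval around $t_0$. On each slot put

$$
\zeta=g_1(s)\rho\cos(k\cdot x),\qquad v=\pm\delta N^{-1}g_1(s)\nabla^\perp\big(\rho\sin(k\cdot x)\big),
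$$

with the sign of $k^\perp\cdot P(t_0)$, and extend both by zero. For small $\delta$ we have $v\in\mathcal V_M^{\mathsf{sol}}$.

Let $y=S_v\bar u_v$ and $z=S_v^X\bar u_v^X$. By (9) and the smoothness of $y_0$,

$$
-\iint y\,L^\star\zeta=\iint\zeta\,v\cdot\nabla y=\frac\delta{2N}\int g_1(s)^2\,|k^\perp\cdot P(t)|\,dt+O(\delta^2+N^{-1}).
$$

For small fixed $\delta$ and large $N$, this is at least a constant $c>0$.

On each slot, $L^\star\zeta$ has mean zero in time and equals $N^2\operatorname{Re}(\mathsf a\,e^{\mathrm ik\cdot x})$, with $\mathsf a(t)$ compactly supported and bounded in $C^2$. For $\varphi\in X$, two integrations by parts in $x_1$ give

$$
\Big|\int_\Omega\mathsf a\,e^{\mathrm ik\cdot x}\varphi\,dx\Big|\le CN^{-1}\big(\nu_k(X)+N^{-1}\big)\|\varphi\|_V .
$$

Apply this to $(1-\mathbb E_h)z$. By (11), $|\iint z\,L^\star\zeta|\le C(\bar\nu(X)+N^{-1})$. With Lemma 4.2 we conclude that

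$$
c\le CN^2\|y-z\|+C(\ell/N^2)^{1/5}+CN^{-1}.
$$

The choice $N=\lceil C_1\ell^{1/2}\rceil$ with $C_1$ large gives $\|y-z\|\ge c/\ell$. □

## 6 Conclusions

Under Assumptions 1–3, the best Galerkin reduction of the heating problem in [12] converges at the worst-case order $\ell^{-1/\min\{d,2\}}$. In two and three dimensions, accuracy $\eta$ thus requires order $\eta^{-2}$ basis functions in the worst case, and that many suffice. Optimal snapshots cannot lower this order.

The lower bounds concern Galerkin projection onto one time-independent space, and they use flows that oscillate faster as $\ell$ grows. They do not cover Petrov–Galerkin models, closure terms, bases that change in time, or flows with uniform derivative bounds. For the control alone, the sharp exponent is proved only under Assumption 4. The exact order for incompressible flows in three dimensions is not determined here.
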